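# Learning conditional preference networks from uniform noisy samples: the optimal agreement rate and the cost of acyclicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Conditional Preference Network (CP-net) learned from noisy comparisons should entail the user's future comparisons. We determine how fast this can be achieved when the user's CP-net is complete, acyclic and over $n$ binary variables, with no bound on the number of parents. The $m$ samples are drawn uniformly from the comparisons it entails, and each is reversed with a fixed probability $p<1/2$. The error of a satisfiable output is the fraction of the user's comparisons that it does not entail. For $(\ln n)^2\le m\le 4^{n-5}$, we prove that the minimax expected error is $\Theta(\min\{m^{-\alpha},2^n/m\})$, where $\alpha=1-\log_3 2\approx0.369$, and that an acyclic output attains it. For $(\ln n)^4\le m\le 3^{n/4}$, a satisfiable but possibly cyclic output attains it in polynomial time. In contrast, unless NP = RP, no polynomial-time learner finds an acyclic CP-net of error $1/n$, even without noise.

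**Keywords:** Preference learning; Conditional preference networks; Noisy samples; Minimax rate; Hardness of learning

## 1. Introduction

A CP-net [1] describes a preference relation over a combinatorial outcome space $\Omega$ by stating how the preferred value of each variable depends on its parents. A passive learner has to build such a description from observed comparisons $o\succ o'$, some of which may be wrong.

Liu, Yao, Xiong, Liu and Wu [2] introduced a model in which comparisons entailed by an acyclic CP-net $N_0$ are reversed with an unknown probability $p<1/2$. Their Theorem 2 states that the probability that their learned CP-net entails a new sample tends to $1-p$. We call this probability the *agreement*. Their experiments draw pairs uniformly and plot its empirical counterpart against the sample size. They note that their method is unsuitable when there are far fewer than $|\Omega|$ samples, and that its output may be cyclic. We ask how fast the agreement of any learner can converge under uniform sampling, and what it costs to insist on an acyclic output.

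Let $C(N)$ be the set of comparisons entailed by $N$. We define

$$\operatorname{err}(N)=\frac{|C(N_0)\setminus C(N)|}{|C(N_0)|}.\tag{1}$$

This is one minus the order similarity of [2, Eq. (21)], taken with respect to $N_0$. A satisfiable $N$ reverses some fraction $w\le\operatorname{err}(N)$ of $C(N_0)$, so its agreement is $(1-p)(1-\operatorname{err}(N))+pw$. Hence

$$(1-2p)\operatorname{err}(N)\le(1-p)-\text{agreement}\le(1-p)\operatorname{err}(N).$$

Throughout, $N_0$ is complete and acyclic, it has $n\ge6$ binary variables, and samples are uniform on $C(N_0)$ before noise is added. Put

$$\alpha=1-\log_32,\qquad \rho(n,m)=\min\{m^{-\alpha},\,2^n/m\}.\tag{2}$$

The two terms are equal at $m=3^n$. This paper makes three contributions.

1. For fixed $p$ and $(\ln n)^2\le m\le4^{n-5}$, the minimax expected error is $\Theta(\rho(n,m))$ (Theorems 2 and 3). In particular, $O(\varepsilon^{-1/\alpha}+\ln^2n)$ samples suffice for error $\varepsilon$, although $N_0$ may have $2^n-1$ rules. The exponent $1/\alpha\approx2.71$ is optimal.
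2. For fixed $p$ and $(\ln n)^4\le m\le3^{n/4}$, the optimal rate is attained in time polynomial in $n$ and $m$, without knowledge of $p$. The output is satisfiable but may be cyclic (Theorem 1).
3. Unless NP = RP, an acyclic output of error $1/n$ cannot be found in polynomial time, even for $p=0$ (Theorem 4).

These results concern agreement. The learned CP-nets need not recover the tables of $N_0$, and they may order pairs that $N_0$ leaves unordered. Such pairs never occur as samples.

Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 gives the learners and their properties. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related work

### 2.1. Learning from noise-free samples

Dimopoulos, Michael and Athienitou [3] studied the probably approximately correct (PAC) learning of CP-nets. Their algorithm is efficient when the number of parents is bounded and the comparisons are *transparently* entailed. They also proved that fitting an acyclic CP-net with a bounded number of parents to a given set of comparisons is NP-hard. Lang and Mengin [4] treated CP-nets without edges, and Koriche and Zanuttini [5] treated learning with queries.

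Sharpening a result of Chevaleyre et al. [6], Alanazi, Mouhoub and Zilles [7] showed that acyclic binary CP-nets have VC dimension $2^n-1$ over swaps, that is, pairs differing in one variable. Distribution-free learning therefore needs exponentially many samples.

### 2.2. Learning from noisy samples

The closest work is [2], whose running time is bounded in terms of the largest possible size of a CP-net. Labernia et al. [8] later gave an online learner for noisy swaps. Gimenez and Mengin [9] learn from chosen outcomes instead of comparisons. For an arbitrary total order, Mao, Weed and Rigollet [10] found the minimax rate of sorting from uniform noisy comparisons. There, a small constant error requires a number of samples proportional to the number of outcomes.

### 2.3. Methods taken from earlier work

Our greedy choice of variables follows the learners for decision lists [11], conditional lexicographic orders [12] and CP-nets [3]. Truncating a decision list under the uniform distribution is a standard device, and so is the alternation by parity found in reflected Gray codes. Lemma 5 adapts the usual analysis of empirical risk minimization under noise [13,14]. Theorem 3 uses Assouad's method [15]. Hardness that depends on the form of the output goes back to Pitt and Valiant [16].

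Our results differ from the earlier ones on CP-nets in three ways. (1) In exchange for uniform sampling, they need no bound on the number of parents, no transparency and no restriction to swaps. (2) For fixed noise, the sample bounds match up to a constant factor. (3) The hardness result holds for the uniform distribution dictated by $N_0$, and for outputs with any number of parents.

## 3. Background on CP-nets

Let $V$ be a set of $n$ binary variables and $\Omega=\{0,1\}^V$. We write $o[U]$ for the projection of an outcome $o$ on $U\subseteq V$. The number of ones in a string $u$ is $|u|$, and its parity is $\pi(u)=|u|\bmod2$.

**Definition 1.** A complete **CP-net** gives each variable $X$ a set of parents and a function $f_X$ of their values, stored as a table, which is the preferred value of $X$. The CP-net is **acyclic** if its parent graph is acyclic.

An *improving flip* changes one variable to its preferred value. We write $o'\preceq o$ if a possibly empty sequence of improving flips leads from $o'$ to $o$. If a nonempty sequence does, the CP-net **entails** $o\succ o'$. It is **satisfiable** if it never entails $o\succ o$. The *interval* $[a,b]$ is $\{c:a\preceq c\preceq b\}$. CP-nets are complete unless stated otherwise.

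**Definition 2.** The **uniform oracle with noise** $RN(N_0,p)$ draws a comparison uniformly from $C(N_0)$ and reverses it with probability $p$. All these choices are independent. We put $\theta=1-2p$.

This is the oracle of [2, Definition 5] when two outcomes are drawn uniformly and pairs not ordered by $N_0$ are discarded. The next facts are elementary; compare [1].

**Lemma 1.**

(a) *If $W$ contains the parents of all its members, then $o'\preceq o$ implies $o'[W]\preceq o[W]$ in the CP-net restricted to $W$.*

(b) *Fix a topological order of an acyclic CP-net. If $o\succ o'$, then $o\ne o'$, and the first variable $X$ on which they differ satisfies $o[X]=f_X(o)=f_X(o')$.*

(c) *Extend a CP-net $H$ over $W$ by variables with parents in $W$ and functions $g_1,\dots,g_r$. Then $(u',y')\preceq(u,y)$ if and only if $H$ has an improving sequence from $u'$ to $u$ on which each $g_j$ with $y_j\ne y'_j$ takes the value $y_j$. If $H$ is satisfiable, so is the extension.*

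**Proof.** For (a), delete the flips outside $W$. For (b), consider the earliest variable in the order that is flipped at all. Its parents never change, so it is flipped exactly once, to its preferred value.

For (c), necessity follows by looking at the last flip of each added variable. For sufficiency, flip each added variable that must change at a point where its function takes the required value. Finally, if $H$ is satisfiable, a closed sequence keeps $W$ fixed. It then flips each added variable at most once, so it is empty. □

The *parity extension* of $H$ takes every $g_j=\pi$. Every flip in $H$ changes the parity. So whenever $H$ entails $u\succ u'$, its parity extension entails $(u,y)\succ(u',y')$ for all $y,y'$.

We also use two standard inequalities [17]. Consider the average of $m$ independent copies of a variable that has values in an interval of length one and variance at most $s$. It deviates from its mean by more than $\sqrt{x/(2m)}$ with probability at most $2e^{-x}$ (Hoeffding). The same holds for the deviation $\sqrt{2sx/m}+x/m$ (Bernstein). In the proofs, constants in $O(\cdot)$ are absolute.

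## 4. Learning CP-nets from uniform samples

### 4.1. Few variables decide most comparisons

For $U\subseteq V$, let $\mu(U)$ be the fraction of comparisons in $C(N_0)$ whose two outcomes agree on $U$.

**Lemma 2.** *Let $U$ be any proper subset of $V$, and let $X$ be the first variable outside $U$ in a topological order of $N_0$. Then*

$$\mu(U\cup\{X\})\le\tfrac23\,\mu(U).\tag{3}$$

*Moreover, $f_X$ is a function of $U$, and every $o\succ o'$ in $C(N_0)$ that agrees on $U$ and differs on $X$ has $o[X]=f_X(o)$.*

**Proof.** All predecessors of $X$ lie in $U$, so the second statement follows from Lemma 1(b).

Take $o\succ o'$ agreeing on $U\cup\{X\}$. The preferred value of $X$ is the same in both outcomes. If $X$ does not have this value, flip it in $o$, which improves $o$. Otherwise flip it in $o'$, which worsens $o'$. In both cases we obtain a member of $C(N_0)$ that agrees on $U$ and differs on $X$. Each such member has at most two preimages. Thus $\mu(U\cup\{X\})\le2(\mu(U)-\mu(U\cup\{X\}))$. □

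Let $\mathcal H_t$ consist of the parity extensions to $V$ of acyclic CP-nets over $t$ of the variables. Choosing an ordered list of variables and then their tables gives $|\mathcal H_t|\le n^t2^{2^t}$.

**Lemma 3.** *For $1\le t\le n$, some member of $\mathcal H_t$ has error at most $(2/3)^t$.*

**Proof.** Restrict $N_0$ to the set $W$ of its first $t$ variables, and take the parity extension. By Lemma 1, it entails every member of $C(N_0)$ that differs on $W$. By Lemma 2, $\mu(W)\le(2/3)^t$. □

**Example 1.** Whatever $N_0$ is, more than 99% of its comparisons are entailed by an acyclic CP-net with at most 12 parents per variable. If $N_0$ has no edges and $|W|=t$, then $\mu(W)=2^t(3^{n-t}-2^{n-t})/(3^n-2^n)$, which tends to $(2/3)^t$ as $n$ grows. So the constant in (3) is sharp.

### 4.2. Turning an order into a CP-net

Our efficient learner first finds a total order on the assignments of a few variables. Consecutive assignments may differ in many variables, so we use spare variables to connect them by flips.

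**Lemma 4.** *Let $U,A,B\subseteq V$ be disjoint, with $|U|=k$, $|A|\ge2$ and $|B|=2k$. Let $<$ be a total order on $\{0,1\}^U$, and let $z\in\{0,1\}^A$. Call an outcome ordinary if its projection on $A$ is neither $z$ nor the complement $\bar z$. There is a satisfiable CP-net, with all parents in $U\cup A\cup B$, that entails $o\succ o'$ whenever $o,o'$ are ordinary and $o[U]>o'[U]$.*

**Proof.** Rename values so that $z$ is all zeros. It suffices to construct the CP-net over $U\cup A\cup B$ and take its parity extension. Let the order be $u_1<\dots<u_L$, and put $s_i=i\bmod2$.

*Block $i$* consists of the ordinary outcomes with $U=u_i$. List them by increasing number of variables in $A\cup B$ equal to $s_i$, breaking ties arbitrarily.

For $i<L$, *corridor $i$* is a path in the cube on which all variables of $A$ equal $s_i$. It starts with $U=u_i$ and all of $B$ equal to $s_i$. It then follows three shortest paths: it changes $B$ to the code $(u_i,\bar u_i)$, changes $U$ to $u_{i+1}$, and changes all of $B$ back to $s_i$.

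Corridors are simple paths and contain no ordinary outcome. They are also pairwise disjoint. Indeed, corridors whose indices have different parity differ on $A$. An outcome on corridor $i$ either has $B=(u_i,\bar u_i)$, which has $k$ ones, or has $U\in\{u_i,u_{i+1}\}$ and a different number of ones in $B$. This separates corridors whose indices have the same parity.

Rank the outcomes from worst to best as block 1, corridor 1, block 2, and so on up to block $L$, followed by all remaining outcomes. Let a flip be improving exactly when it increases the rank. This defines a satisfiable CP-net.

From any outcome of block $i<L$, we reach the start of corridor $i$ by setting first $B$ and then $A$ to $s_i$. From the end of that corridor, we reach any outcome of block $i+1$ by making the necessary changes first in $A$ and then in $B$. In both cases the intermediate outcomes are ordinary and the rank increases. The blocks are nonempty, so transitivity completes the proof. □

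### 4.3. Algorithm

For a sample $S$ of size $m$, put

$$t=\lfloor\log_3m\rfloor,\qquad\Lambda=\ln\big(2m(n+1)^t\big),\qquad\gamma=\sqrt{2\Lambda/m}.$$

Let $\hat\mu(U)$ be the fraction of $S$ that agrees on $U$, and let $\hat b(U,X)=\hat\mu(U)-\hat\mu(U\cup\{X\})$. For $f:\{0,1\}^U\to\{0,1\}$, a comparison $o\succ o'$ *violates* $(U,X,f)$ if it agrees on $U$, differs on $X$, and has $o[X]\ne f(o[U])$. Let $\hat v(U,X,f)$ be the fraction of $S$ that does so. Call $X\notin U$ *admissible* if

$$\hat\mu(U\cup\{X\})\le\tfrac23\hat\mu(U)+\gamma.$$

**Algorithm 1.** Learning a satisfiable CP-net.

*Input:* the variables $V$ and a sample $S$ with $9\le m\le3^{n/4}$. *Output:* a CP-net $N$.

1. Let $U$ be the empty list.
2. While $|U|<t$, $\hat\mu(U)\ge12\gamma$ and an admissible variable exists, choose an admissible $X$ and a function $f$ minimizing $\hat v(U,X,f)/\hat b(U,X)$. Record $f$ for $X$ and append $X$ to $U$.
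3. Order $\{0,1\}^U$ lexicographically: $u>u'$ if, at the first variable where they differ, $u$ has the value given by the recorded function.
4. Choose disjoint $A,B\subseteq V\setminus U$ with $|A|=t$ and $|B|=2|U|$. Choose $z\in\{0,1\}^A$ uniformly.
5. Return the CP-net of Lemma 4.

### 4.4. Computational complexity analysis

For a given $X$, the best $f$ is found by a majority vote for each assignment of $U$. Step 4 is possible because $4t\le n$. The construction of Lemma 4 ranks at most $2^{4t}\le m^3$ outcomes, and each output table has at most that many rows. So Algorithm 1 runs in time polynomial in $n$ and $m$.

### 4.5. Properties of the algorithm

**Theorem 1.** *Let $(\ln n)^4\le m\le3^{n/4}$. For every complete acyclic binary $N_0$, Algorithm 1, given $m$ samples from $RN(N_0,p)$, returns a satisfiable CP-net $N$ with*

$$E(\operatorname{err}(N))=O(\theta^{-1}m^{-\alpha}).$$

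**Proof.** Let $w(U,X,f)$ be the fraction of $C(N_0)$ that violates $(U,X,f)$, and put

$$G(U,X,f)=\hat v(U,X,f)-p\,\hat b(U,X).$$

Among comparisons that agree on $U$ and differ on $X$, reversal exchanges violation and non-violation. Hence $E(G)=\theta w$. Also, $G$ is an average of independent terms in $[-p,1-p]$, each of variance at most $\mu(U)$.

Put $x_j=2^j+\Lambda$. With probability at least $1-2/m$, both of the following hold:

$$|\hat\mu(U)-\mu(U)|\le\gamma/2\quad\text{for all }|U|\le t,\tag{4}$$

$$|G-\theta w|\le\Delta(U):=\sqrt{2\mu(U)x_{|U|}/m}+x_{|U|}/m\quad\text{for all }(U,X,f)\text{ with }|U|<t.\tag{5}$$

For (4), apply Hoeffding's inequality to at most $(n+1)^t$ sets. For (5), apply Bernstein's inequality to at most $n^{j+1}2^{2^j}$ triples for each $j=|U|<t$, and use $\sum_{j<t}n^{j+1}\le(n+1)^t$. Assume (4) and (5) from now on.

Let $U_j$ be the list after $j$ rounds. Suppose that $j<t$ and $\hat\mu(U_j)\ge12\gamma$. Lemma 2 provides $X^*$ and $f^*$ with $w(U_j,X^*,f^*)=0$. By (3) and (4), $X^*$ is admissible, so another round takes place. Every admissible $X$ satisfies

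$$\hat\mu(U_j)/4\le\hat\mu(U_j)/3-\gamma\le\hat b(U_j,X)\le\hat\mu(U_j).$$

Since $\hat v/\hat b=p+G/\hat b$, the chosen pair $(X,f)$ satisfies

$$G(U_j,X,f)\le4\,|G(U_j,X^*,f^*)|\le4\Delta(U_j).$$

By (5), its true violation fraction $w_j$ is at most $5\Delta(U_j)/\theta$.

Admissibility gives $\hat\mu(U_j)\le(2/3)^j+3\gamma$ by induction, so $\mu(U_j)\le(2/3)^j+4\gamma$. Consequently $\mu(U_j)x_j\le(4/3)^j+4\gamma2^j+\Lambda$. Summing over the rounds gives

$$\sum_j\Delta(U_j)=O\Big(\sqrt{(4/3)^t/m}+\sqrt{\gamma2^t/m}+t\gamma+2^t/m+t\gamma^2\Big).\tag{6}$$

Since $3^t\le m$, we have $2^t/m\le m^{-\alpha}$ and $(4/3)^t/m\le m^{-2\alpha}$. Since $\ln n\le m^{1/4}$ and $\alpha<3/8$, we have $t\gamma=O(m^{-3/8}\ln^{3/2}m)=O(m^{-\alpha})$. So (6) is $O(m^{-\alpha})$.

The loop ends with $|U|=t$ or $\hat\mu(U)<12\gamma$. In both cases $\mu(U)\le(2/3)^t+13\gamma=O(m^{-\alpha})$.

By Lemma 4, a member of $C(N_0)$ is entailed by $N$ unless it agrees on $U$, violates a chosen triple, or contains an outcome that is not ordinary. The last event has probability at most $2^{2-t}=O(m^{-\alpha})$ over the choice of $z$. Adding these three contributions and the failure probability $2/m$ proves the theorem. □

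### 4.6. Learning an acyclic CP-net

The *score* of a satisfiable CP-net is the number of samples it entails minus the number whose reverse it entails.

**Lemma 5.** *Let $\mathcal H$ be a fixed finite set of satisfiable CP-nets, and let $\hat N\in\mathcal H$ have maximal score on $m$ samples from $RN(N_0,p)$. Then*

$$E(\operatorname{err}(\hat N))\le4\min_{N\in\mathcal H}\operatorname{err}(N)+\frac{8\ln|\mathcal H|}{\theta^2m}.$$

**Proof.** For $c\in C(N_0)$, let $d_N(c)$ be 0 if $N$ entails $c$, 2 if it entails the reverse, and 1 otherwise. Its mean $\delta_N$ satisfies $\operatorname{err}(N)\le\delta_N\le2\operatorname{err}(N)$.

Let $c_i$ be the $i$th sample before noise. Let $\xi_i=-1$ if it is reversed and $\xi_i=1$ otherwise, so that $E(\xi_i)=\theta$. Maximizing the score is the same as minimizing $L_N=\sum_i\xi_id_N(c_i)$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, and $d_N^2\le2d_N$, we get

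$$E\,e^{-\theta\xi_id_N(c_i)/4}\le1-\theta^2\delta_N/8.$$

Thus $E\exp(\theta^2m\delta_N/8-\theta L_N/4)\le1$ for each $N$. Summing over $\mathcal H$ and applying Jensen's inequality gives

$$E\big(\theta^2m\delta_{\hat N}/8-\theta L_{\hat N}/4\big)\le\ln|\mathcal H|.$$

Finally, $E(L_{\hat N})\le E(L_N)=\theta m\delta_N$ for every $N\in\mathcal H$. □

**Theorem 2.** *Let $m\ge(\ln n)^2$. There is a learner that does not know $p$ and, for every complete acyclic binary $N_0$, returns from $m$ samples of $RN(N_0,p)$ an acyclic CP-net $N$ with*

$$E(\operatorname{err}(N))=O(\theta^{-2}\rho(n,m)).$$

**Proof.** On half of the sample, maximize the score over each of $\mathcal H_1,\dots,\mathcal H_n$. On the other half, select the best of these $n$ CP-nets. Put $e_t=(2/3)^t$ for $t<n$. Put $e_n=0$, since $N_0\in\mathcal H_n$. Lemma 3 and two applications of Lemma 5 bound the expected error by

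$$O\Big(\min_t\Big\{e_t+\frac{2^t+t\ln n}{\theta^2m}\Big\}\Big).$$

If $m\ge3^n$, take $t=n$. Otherwise take $t=\lfloor\log_3m\rfloor$. Then $e_t$ and $2^t/m$ are $O(m^{-\alpha})$, and so is $(t\ln n)/m\le tm^{-1/2}$. □

## 5. Lower bounds

### 5.1. The number of samples

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1\le m\le4^{n-5}$ and $0\le p<1/2$. For every learner that returns a satisfiable CP-net from $m$ samples of $RN(N_0,p)$, some complete acyclic binary $N_0$ forces expected error at least $c\,\rho(n,m)$. This remains true if the learner knows $p$ and may return any asymmetric relation.*

**Proof.** *The family.* Let $H$ be an acyclic CP-net over $t$ variables, $1\le t\le n-3$, to be chosen later. Put $K=|C(H)|$ and $r=n-t-3$. Counting the flips of one variable gives $K\ge2^{t-1}$.

For $\sigma:\{0,1\}^t\to\{0,1\}$, add three variables $Y_1,Y_2,Y_3$ to $H$. When the variables of $H$ have value $u$, all three prefer $\pi(u)$, with one exception: if $(Y_1,Y_2)=(0,1)$, then $Y_3$ prefers $\sigma(u)$. Let $N_\sigma$ be the parity extension of this CP-net by the other $r$ variables.

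If $H$ entails $u\succ u'$, then $N_\sigma$ prefers every extension of $u$ to every extension of $u'$. To see this, start at $u'$ and set $Y_1,Y_2$, and then $Y_3$, to $\pi(u')$. Make the first flip of an improving sequence from $u'$ to $u$. All three variables now prefer the opposite value, so we can give $Y_3$, and then $Y_1,Y_2$, any desired values. Then finish the sequence in $H$. Lemma 1(c) handles the other $r$ variables.

By Lemma 1(a), exactly $64\cdot4^rK$ comparisons of $N_\sigma$ therefore differ on the variables of $H$, and they do not depend on $\sigma$. At most $64\cdot4^r$ comparisons have both outcomes extending a given $u$, and they depend only on $\sigma(u)$. Hence

$$64\cdot4^rK\le|C(N_\sigma)|\le192\cdot4^rK.\tag{7}$$

*Neighboring members are hard to distinguish.* The uniform distributions on finite sets $P,Q$ with $|P|\ge|Q|$ have total variation distance $|P\setminus Q|/|P|$. If $\sigma$ and $\sigma'$ differ at just one $u$, the distance between their oracles is thus at most $1/K$. Noise cannot increase it. If $K\ge2m$, the distributions of the whole sample have distance at most $1/2$.

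Let $D_{u,s}$ consist of the $4^r$ comparisons

$$(u,0,1,s,y)\succ(u,0,1,1-s,y'),\qquad y,y'\in\{0,1\}^r.$$

Then $D_{u,\sigma(u)}\subseteq C(N_\sigma)$, and $D_{u,1}$ is the reverse of $D_{u,0}$. Let $e_{u,s}$ be the fraction of $D_{u,s}$ that the output misses. Asymmetry gives $e_{u,0}+e_{u,1}\ge1$. For $\sigma,\sigma'$ as above, it follows that

$$E_\sigma(e_{u,\sigma(u)})+E_{\sigma'}(e_{u,\sigma'(u)})\ge1/2.$$

Average over $\sigma$, sum over $u$ and use (7). Provided $K\ge2m$, some $N_\sigma$ forces expected error at least

$$2^t/(768K).\tag{8}$$

*Choice of $H$.* For $0\le j<t$, let $H_{t,j}$ be the parity extension, by $j$ variables, of a CP-net with $t-j$ variables and no edges. Put $\kappa(t,j)=3^{t-j}4^j$. Exactly $(3^{t-j}-2^{t-j})4^j$ of its comparisons differ on the first $t-j$ variables, and at most $2^{t-j}4^j$ agree on them. So $\kappa/3\le|C(H_{t,j})|\le\kappa$.

Consider the sequence

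$$\kappa(1,0),\dots,\kappa(n-3,0),\ \kappa(n-3,1),\dots,\kappa(n-3,n-4).$$

It starts at 3, ends at $3\cdot4^{n-4}\ge12m$, and grows by a factor of at most 3 at each step. Its first term that is at least $6m$ gives $2m\le K\le18m$. If $j=0$ for this term, then $3^t\ge m$ and $2^t/m\ge m^{-\alpha}$. Otherwise $2^t=2^n/8$. In both cases (8) is at least $c\,\rho(n,m)$. □

### 5.2. The cost of an acyclic output

A hardness proof under uniform sampling cannot place the distribution on comparisons of its own choosing. It must simulate the oracle of a CP-net that contains the solution of a hard problem, without knowing that solution. The next lemma lets us suppress the comparisons that would reveal it.

**Lemma 6.** *Let $H$ be an acyclic CP-net over $d$ variables. Let $\Gamma$ be a graph on its outcomes that has at least one edge, whose components are stars, and whose edges join comparable outcomes. Call a pair $a\preceq b$ heavy if $[a,b]$ contains both ends of an edge of $\Gamma$. Then $H$ has an acyclic extension $N_0$ by $r=8^d$ variables, with at most $d$ parents per variable, such that:*

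(a) *all $4^r$ extensions of every heavy pair belong to $C(N_0)$;*

(b) *these extensions make up all but a fraction $4^d(3/4)^{2^d}$ of $C(N_0)$.*

**Proof.** For each of the $4^d$ ordered pairs $(a,b)$, choose a proper 2-coloring $g_{ab}:\{0,1\}^d\to\{0,1\}$ of $\Gamma$. If $a\preceq b$ and the pair is not heavy, choose $g_{ab}$ to vanish on $[a,b]$. This is possible because the interval never contains both the center of a star and another of its vertices. For each $(a,b)$, add $2^d$ variables with function $g_{ab}$.

A heavy pair has an improving sequence through both ends of an edge. Every coloring takes both values on this sequence, so Lemma 1(c) gives (a).

For any other pair $a\preceq b$, none of the $2^d$ variables with function $g_{ab}$ can change from 0 to 1. So at most $(3/4)^{2^d}4^r$ of its extensions are entailed. Since there is at least one heavy pair, (b) follows. □

**Theorem 4.** *Suppose that a randomized learner with access to $RN(N_0,0)$ runs in time polynomial in $n$. Suppose that, for every complete acyclic binary $N_0$ with at most $\log_2n$ parents per variable, it returns with probability at least $2/3$ an acyclic CP-net of error at most $1/n$. Then NP = RP. The output may be incomplete and may have any number of parents.*

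**Proof.** Satisfiability is NP-complete for CNF formulas in which each clause has only positive or only negative literals [18]. Let $\Phi$ be such a formula. Bit arithmetic below is modulo 2.

*Step 1: a labeling problem.* Take a sufficiently large $k=O(\log|\Phi|)$. Name the variables of $\Phi$ by distinct strings $i\in\{0,1\}^k$, leaving at least one string unused. Name the clauses by distinct nonzero strings $c\in\{0,1\}^k$, with $|c|$ even for positive clauses and odd for negative ones.

A *cell* is a triple $(i,c,w)\in\{0,1\}^k\times\{0,1\}^k\times\{0,1\}^3$. The two *pins* are the cells $(0,0,100)$ and $(0,0,110)$. The *row* of a clause $c$ is $R_c=\{(i,c,111):i\in\{0,1\}^k\}$. Write $a_c$ and $b_c$ for its least and greatest cells in the coordinatewise order.

For a nonzero string $s$, let $s^\circ$ be $s$ with its last 1 changed to 0. The *wires* are the following upward edges of the cube of cells:

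- $(i,c^\circ,011)\to(i,c,011)$ for all $i$ and all $c\ne0$;
- $(s^\circ,w)\to(s,w)$ for all $s=(i,c)\ne0$ and $w\in\{101,110\}$;
- $(0,0,100)\to(0,0,101)$;
- one wire into each cell $(i,c,111)$ of each row. It comes from $(i,c,011)$ if variable $i$ occurs in $c$. Otherwise it comes from $(i,c,110)$ when $|i|+|c|$ is odd, and from $(i,c,101)$ when it is even.

At most one wire enters each cell. No wire enters a pin, and none leaves a cell of a row.

A labeling $\varphi$ of the cells by bits is *valid* if it vanishes at the pins, differs at the two ends of every wire, and is nonconstant on every row. Put $\sigma_i=1+\varphi(i,0,011)$. The first two conditions force

$$\varphi(i,c,110)=|i|+|c|,\quad\varphi(i,c,101)=1+|i|+|c|,\quad\varphi(i,c,011)=1+\sigma_i+|c|,\tag{9}$$

and, on the row of $c$,

$$\varphi(i,c,111)=\begin{cases}\sigma_i+|c|&\text{if } i\text{ occurs in }c,\\0&\text{otherwise.}\end{cases}\tag{10}$$

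The row thus carries the truth values of the literals of $c$ under $\sigma$, together with at least one 0. So a valid labeling yields a satisfying assignment.

Conversely, suppose that $\sigma$ satisfies $\Phi$, with arbitrary values on unused names. Define $\varphi$ by (9) and (10), by 0 at the pins, and by 1 at all remaining cells. This labeling is valid. Moreover, **every neighbor of a pin, other than the second pin, has label 1**. In Steps 2–4 we assume that $\Phi$ is satisfiable and use this labeling.

*Step 2: the target.* Let $U$ be a set of $2k+3$ variables, whose assignments are the cells. They all prefer 1. Add a variable $T$ that prefers $\tau(u)$, where $\tau(0)=0$ and $\tau(u)=1$ for $u\ne0$. Call this CP-net $H'$. It does not depend on $\sigma$.

Obtain $H$ by adding a variable $X$ that prefers $f(u,T)=\varphi(u)+T$. We call the $d=2k+5$ variables of $H$ the *core*. The *links* are the following comparisons of $H'$:

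- (L1) $(u,1-\tau(u))\prec(u,\tau(u))$ for each cell $u$;
- (L2) $(u,0)\prec(u',0)$ for each wire $u\to u'$;
- (L3) $(a_c,1)\prec(b_c,1)$ for each clause $c$.

No wire or row contains the zero cell, and at nonzero cells $T$ can only increase. Hence the interval of a link of type (L1) or (L2) consists of its two ends, and that of type (L3) is $R_c\times\{1\}$. The function $f$ is nonconstant on all these intervals.

For an outcome $v$ of $H'$, put $v^+=(v,f(v))$ and $v^-=(v,1-f(v))$. The graph $\Gamma$ has an edge $\{v^+,v'^-\}$ for each link $v\prec v'$, and an edge $\{(h,0)^-,(h,0)^+\}$ for each pin $h$. By Lemma 1(c), $v^+\prec v'^-$ for each link. So all edges join comparable outcomes.

Every edge has an end of degree one:

- for a pin edge, it is $(h,0)^-$;
- for (L2), it is $(u',0)^-$;
- for (L3), it is $(a_c,1)^+$;
- for (L1) with $u\ne0$, it is $(u,0)^+$ if $u$ is some $b_c$, and $(u,1)^-$ otherwise;
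- for (L1) with $u=0$, both ends have degree one.

Thus the components are stars. Let $N_0$ be given by Lemma 6. It has $n=d+8^d$ variables, which is polynomial in $|\Phi|$, and at most $d\le\log_2n$ parents per variable.

*Step 3: the heavy pairs do not depend on $\sigma$.* Consider a pair with lower outcome $(a,x)$ and upper outcome $(b,y)$, where $a,b$ are outcomes of $H'$. By Lemma 1(c), its interval contains the edge of a link $v\prec v'$ exactly when

$$a\preceq v\quad\text{and}\quad v'\preceq b.\tag{11}$$

Let $\Pi$ consist of the two outcomes $(h,0)$ with $h$ a pin. The function $f$ is 0 on $\Pi$ and 1 on all other neighbors of $\Pi$. Intervals are connected in the cube. So an interval meeting $\Pi$ contains a point with $f=1$ exactly when it is not contained in $\Pi$. By Lemma 1(c), the interval of our pair contains the pin edge at $v\in\Pi$ exactly when

$$a\preceq v\preceq b,\qquad\big(x=1\text{ or }[a,v]\not\subseteq\Pi\big),\qquad\big(y=0\text{ or }[v,b]\not\subseteq\Pi\big).\tag{12}$$

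Conditions (11) and (12) involve only $H'$, the links and the pins. We can therefore list the heavy pairs in polynomial time from $\Phi$ alone. Choose one uniformly, and give the other $r=8^d$ variables independent uniform values in both outcomes. By Lemma 6, this simulates $RN(N_0,0)$ within total variation distance $4^d(3/4)^{2^d}=n^{-\omega(1)}$.

*Step 4: every accurate acyclic output reveals a solution.* Let $N$ be acyclic with $\operatorname{err}(N)\le1/n$. Fill any missing table entries with 0, which can only add entailments. Then $N$ misses at most $4^d4^r/n<4^r/4$ members of $C(N_0)$. So it entails more than three quarters of the extensions of every heavy pair.

Fix a topological order of $N$, and let $Y$ be its first variable outside the core.

*Both $T$ and $X$ precede $Y$.* For each of them, some heavy pair differs in that variable alone, by (L1) and by the pin edges respectively. If that variable followed $Y$, the predecessors of $Y$ would have the same fixed values in both outcomes of every extension of the pair. In a quarter of the extensions, $Y$ would then move away from its preferred value. By Lemma 1(b), none of these is entailed, a contradiction.

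*All of $U$ precedes $T$.* For all $u$ and $x$, the pair $(u,1-\tau(u),x)\prec(u,\tau(u),x)$ is heavy. Apply Lemma 1(b) to an entailed extension. It shows that $T$ prefers $\tau(u)$ in $N$ too, and $\tau$ depends on every variable of $U$.

The core therefore comes first in the order. By Lemma 1(a), the restriction of $N$ to the core entails every heavy pair.

*$T$ precedes $X$.* Otherwise, for $u\ne0$, the heavy pairs $(u,0,0)\prec(u,1,1)$ and $(u,0,1)\prec(u,1,0)$ would contradict Lemma 1(b).

*Every variable of $U$ always prefers 1.* If $u'$ arises from $u$ by changing one 0 to 1, then $(u,1-\tau(u),0)\prec(u',\tau(u),0)$ is heavy by (11). Apply Lemma 1(b) again.

Thus $N$ has the same improving flips on $U\cup\{T\}$ as $H'$, and $X$ prefers some function $f'(u,T)$. For each link $v\prec v'$, both $(v,0)\prec(v',1)$ and $(v,1)\prec(v',0)$ are heavy. By Lemma 1(c), $f'$ is nonconstant on $[v,v']$.

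Put $\varphi'(u)=f'(u,0)$. Type (L1) gives $f'(u,1)=1+\varphi'(u)$. Types (L2) and (L3) then show that $\varphi'$ differs across every wire and is nonconstant on every row. The pin edges give $\varphi'=0$ at the pins. So $\varphi'$ is valid, and a satisfying assignment can be read from the table of $X$.

*Step 5: the decision procedure.* Given any $\Phi$, run the learner, up to its time bound, on the simulation defined by (11) and (12). Read off an assignment, and accept only if it satisfies $\Phi$. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $2/3-o(1)$, because only polynomially many samples are drawn. Hence NP = RP. □

For large $n$, Theorems 1 and 2 with Markov's inequality give error $1/n$ with probability $2/3$ from $O(n^{1/\alpha})$ noise-free samples. So the task of Theorem 4 needs only polynomially many samples, and it takes polynomial time once "acyclic" is relaxed to "satisfiable".

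## 6. Conclusion

For complete acyclic binary CP-nets under uniform sampling with fixed noise, the best worst-case gap between the expected agreement and $1-p$ is $\Theta(\min\{m^{-\alpha},2^n/m\})$ throughout $(\ln n)^2\le m\le4^{n-5}$. High agreement is thus possible with far fewer than $|\Omega|$ samples. For $(\ln n)^4\le m\le3^{n/4}$, the optimal rate is reached in polynomial time with a satisfiable output. Unless NP = RP, it cannot be reached in polynomial time with an acyclic one.

We have not determined the rate for $m<(\ln n)^2$, or its sharp dependence on $p$ as $p$ approaches $1/2$. These questions, and the extension to larger domains and nonuniform sampling, remain open.
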